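# How Much Can Retention Buy? A Sharp Limit for Continual Learning in Reversible Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner can store its past and train on it, or keep only its parameters and take one gradient step on each new example. We bound how much the first option can improve real-time error over the second. The setting is linear regression with Gaussian inputs and a teacher that is an arbitrary square-integrable function of a hidden reversible Markov process. We compare replay-free fine-tuning, with a tuned constant gain matrix, against every learner that is linear in the labels and has unlimited memory and computation. This class contains joint training, sliding windows, every label-independent replay schedule and the Kalman filter. For Gaussian teachers it contains the Bayes-optimal learner.

We prove that the ratio of the two excess errors is bounded by an absolute constant in every such environment. When no single direction of drift is large relative to the label noise, the sharp constant is $4/e$, so retention removes at most about 32% of the excess error. Without reversibility the ratio is unbounded. We also show that when past tasks are fully observed, one fixed replay mixture is within a sharp factor $4/3$ of every predictor of future tasks.

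## 1 Introduction

Lanzillotta et al. (2026), following Kumar et al. (2025), judge a continual learner by its *Average Lifelong Error* (ALE). They compare Joint-Task Learning (JTL), which replays the whole past, with Independent-Task Learning (ITL), which restarts on each task. They then propose *Predictive CL*, in which the training distribution is a forecast of the future, and illustrate it with a Window algorithm.

Their work raises a quantitative question. Part of the advantage of JTL over ITL comes from carrying the parameters forward, which plain fine-tuning also does. How much is left for stored data and forecasts to gain? An answer for one replay rule or one drift model does not settle this, because another rule might exploit other temporal structure. We need a bound over learners and environments at once.

We obtain such a bound from *time reversibility*, in the sense of detailed balance. A reversible environment can have recurring tasks, abrupt jumps, long memory and any number of coupled time scales. We show that a single constant-gain gradient recursion nevertheless captures almost all that a label-linear learner can extract from it.

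**Contributions.**

1. We bound the gain of retention over tuned fine-tuning by an absolute constant, independent of dimension, noise, conditioning and mixing time (Theorem 3a).
2. We identify $4/e$ as the sharp constant in the high-dimensional regime (Theorem 3b, c). For isotropic inputs and rotation-equivariant competitors, plain SGD with a scalar step size attains the same bounds (Corollary 4).
3. We show that reversibility cannot be dropped (Proposition 5).
4. For fully observed tasks, we bound the gain of nonlinear prediction over a fixed replay mixture, for any model class (Theorem 9).

## 2 Background & Setup

### 2.1 The environment

At step $n$ the learner commits to $\theta_n\in\mathbb R^d$ and then receives one example
$$y_n=x_n^\top\theta^\star_n+\xi_n,\qquad x_n\sim\mathcal N(0,\Sigma_x),\quad \xi_n\sim\mathcal N(0,\sigma^2),$$
where $\Sigma_x\succ0$ and $\sigma>0$. All inputs, all noise terms and the teacher path $\theta^\star$ are independent. We measure the excess lifelong error
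$$\mathrm{ALE}=\limsup_{T\to\infty}\frac1T\sum_{n\le T}\mathbb E\|\theta_n-\theta_n^\star\|^2_{\Sigma_x}.$$
A ratio bound for this quantity implies the same bound when the noise floor $\sigma^2$ is included.

**Definition 1 (Reversible environment).** The environment is *reversible* if $\theta^\star_t=f(Z_t)$, where $Z$ is a stationary continuous-time Markov process with law $\pi$, its transition semigroup is self-adjoint and strongly continuous on $L^2(\pi)$, and $f\in L^2(\pi;\mathbb R^d)$. We assume that $C(t)=\operatorname{Cov}(\theta^\star_t,\theta^\star_0)$ is not identically zero and tends to $0$ as $t\to\infty$.

The state space is arbitrary and the state is hidden. Examples include:

- tasks of exponentially distributed duration, drawn independently or by a random walk on a connected undirected graph;
- Langevin diffusions in confining potentials, convex or not;
- a Gaussian random walk with a restoring force, which is a stationary version of the Continuous Drift Model of Lanzillotta et al.

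By the spectral theorem,
$$C(t)=\int_{(0,\infty)}e^{-s|t|}\,\mu(ds)\tag{1}$$
for a finite measure $\mu$ with values in the positive semidefinite matrices. These matrices need not commute with each other or with $\Sigma_x$. We write
$$\delta=\|\Sigma_x^{1/2}C(0)\Sigma_x^{1/2}\|/\sigma^2$$
for the signal-to-noise ratio of the strongest *single direction* of drift. The total signal-to-noise ratio can be as large as $d\delta$, so small $\delta$ does not mean weak drift.

### 2.2 Retaining and adapting

**Definition 2 (Label-linear learner).** A learner is *label-linear* if $\theta_n=h_{n,0}+\sum_{j<n}h_{n,j}y_j$, where the vectors $h_{n,j}$ are arbitrary functions of $x_1,\dots,x_{n-1}$ and of independent randomness. They may depend on the law of the environment. We write $E_{\rm ret}$ for the infimum of the ALE over these learners.

This class covers any number of squared-loss gradient steps on stored examples, with momentum, preconditioning, weight decay or resets, provided the schedule does not depend on the labels or the teacher path. Joint training, windows and weighted ridge regression are special cases, with signed weights allowed.

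The error of such a learner depends on the teacher only through its first two moments. Hence $E_{\rm ret}$ equals the Bayes-optimal ALE, over *all* learners, for the Gaussian teacher with those moments.

*Fine-tuning* stores no examples and takes one step on each:
$$\theta_{n+1}=\theta_n+G\,x_n(y_n-x_n^\top\theta_n).$$
The symmetric gain $G\succ0$ is fixed for life. We write $E_{\rm ft}$ for the infimum of its ALE over $G$.

## 3 The Retention Gain

We call $E_{\rm ft}/E_{\rm ret}$ the *Retention Gain*. It is at least $1$, because fine-tuning is label-linear.

**Theorem 3 (Limit on the Retention Gain).**

(a) In every reversible environment, $E_{\rm ft}\le131\,E_{\rm ret}$.

(b) In every reversible environment,
$$E_{\rm ret}\ \ge\ \frac e4\,(1-6\delta)\,E_{\rm ft}.$$

(c) There is a sequence of Gaussian reversible environments with $\delta\to0$ and $E_{\rm ft}/E_{\rm ret}\to4/e$.

The constant in (a) is not optimized. Its role is to exclude any hidden dependence on the problem. The environments in (c) approach an isotropic random walk whose tracking error dominates the label noise. Thus, as $\delta\to0$, no reversible temporal structure makes retention more valuable than it is for a random walk.

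A gain matrix is needed only to compete with learners that know the geometry of the problem. Call a learner *rotation-equivariant* if applying an orthogonal matrix to all its inputs applies the same matrix to its output, in law. SGD with any age-based replay schedule and an isotropic initialization has this property.

**Corollary 4 (Plain SGD).** Let $\Sigma_x=I$. Parts (a) and (b) remain true when fine-tuning is restricted to $G=\eta I$, the competitors are restricted to rotation-equivariant label-linear learners, and $\delta$ is replaced by $\operatorname{tr}C(0)/(d\sigma^2)$.

**Proposition 5 (Reversibility is needed).** For each $d\ge2$ there are stationary Gaussian teachers, driven by non-reversible Markov processes, with $\delta=1/d$ and arbitrarily large Retention Gain.

These teachers are nearly periodic. Examples from the same phase of earlier cycles are then informative, and fine-tuning cannot recover them.

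## 4 Spectral Analysis

From now on we whiten the inputs and rescale the labels, so that $\Sigma_x=I$, $\sigma=1$ and $\delta=\|C(0)\|$. This preserves both classes of learners and the Retention Gain. Theorem 3 follows from three statements, all proved in the appendix.

### 4.1 The cost of adapting

For $G\succeq0$ and $r>0$, define
$$B(G)=\int\operatorname{tr}\!\big[s(sI+G)^{-1}\mu(ds)\big],\qquad J(r)=\min_{G\succeq0}\Big\{B(G)+\frac r2\operatorname{tr}G\Big\}.$$
Here $B(G)$ is the cost of lagging behind the teacher, and $\frac r2\operatorname{tr}G$ is the cost of gradient noise at level $r$. The learner's own error contributes to that noise, so the relevant level is the total loss $L=1+E_{\rm ft}$.

**Lemma 6.** In a reversible environment, $E_{\rm ft}$ is finite and
$$(1-\delta)E_{\rm ft}\le J(L)\le E_{\rm ft}\le J(4L).$$
Moreover, $J(\rho r)\ge\sqrt\rho\,J(r)$ for $0<\rho\le1$.

### 4.2 The best that retention can do

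Let $S$ be the spectral density of the teacher in continuous time. The sampled teacher has spectral density $S_1(\omega)=\sum_{m\in\mathbb Z}S(\omega+2\pi m)$. Under (1),
$$S(\omega)=\int\frac{2s}{s^2+\omega^2}\,\mu(ds).$$
Define
$$W(u)=\frac1{2\pi}\int_{\mathbb R}\log\det\Big(I+\frac{S(\omega)}u\Big)d\omega,\qquad W_1(u)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\det\Big(I+\frac{S_1(\omega)}u\Big)d\omega.$$
Up to a factor $2$, these are the information rates of a Gaussian teacher observed directly in white noise of level $u$. Put $\psi(u)=\log u+1/u-1$ and $\tau=1+2\delta+4\delta^2$.

**Theorem 7.** For every stationary teacher with a spectral density and $\delta<1$, reversible or not,
$$\log(1+E_{\rm ret})\ \ge\ \inf_{u\ge\tau}\big\{\psi(u/\tau)+W_1(u)\big\},\tag{2}$$
$$\log(1+E_{\rm ret}/\tau)\ \le\ \inf_{u\ge1}\big\{\psi(u)+W_1((1-\delta)u)\big\}.\tag{3}$$

Setting $\delta=0$ makes the two bounds coincide. The variable $u$ is an effective noise level, which accounts for each example revealing only one direction of the teacher.

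### 4.3 Tracking cost forces information

The central step connects the two calculations. Let
$$\varphi(t)=\frac{4t}{4+t}\ \ (t\le4),\qquad \varphi(t)=\sqrt t\ \ (t\ge4).$$

**Theorem 8.** In a reversible environment, for all $r,u>0$,
$$W(u)\ \ge\ \frac{J(r)}r\,\varphi\Big(\frac ru\Big).$$
Moreover, $W_1(u)\ge W(u)/(1+\delta)$ for $u\ge1$.

So a reversible teacher that is hard to track by fine-tuning must produce new information at a comparable rate. Stored examples cannot supply that information. The proof writes $W$ as a nuclear norm, then builds a dual certificate for that norm from the optimality conditions of the best gain $G$. It does not require the drift covariances to commute.

## 5 Beyond Label-Linear Learners

We can drop linearity of both the learner and the model when past tasks are available at the population level, as in the replay model of Lanzillotta et al.

Let the tasks $\mathcal P^n$, $n\in\mathbb Z$, share an input marginal $P_x$. Suppose their regression functions are $g_n=f(Z_n)\in L^2(P_x)$, with $Z$ reversible and $\mathbb E\|g_n\|^2<\infty$. Before task $n$, the learner picks $\hat g_n$ from a model class $\mathcal M\subset L^2(P_x)$ and incurs error $\mathbb E\|\hat g_n-g_n\|^2$.

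The *halving rule* minimizes the squared loss over $\mathcal M$ under the replay mixture $\sum_{j\ge1}2^{-j}\mathcal P^{n-j}$. We assume that a measurable minimizer exists. An *oracle* is any learner that also knows the law of the environment and the hidden path up to time $n-1$.

**Theorem 9 (One objective for all reversible environments).** The error of the halving rule is at most $3$ times that of any oracle. If $\mathcal M$ is closed and convex, the factor is $4/3$. No learner that sees only the past tasks achieves a smaller factor in all such environments, even if it knows their laws.

The rule has no parameters, and the factor $3$ applies to nonconvex and misspecified classes such as neural networks.

## 6 Related Literature

**Continual learning.** Lanzillotta et al. (2026) study windows at a given learning rate, and leave benchmarking against warm-started fine-tuning to future work. Demidovich and Richtárik (2026) obtain minimax rates for bounded-speed drift with full-rank batches. In their isotropic model, the current batch alone attains the minimax rate if the step size may be reduced. Their comparison is between worst cases over a class of paths. Ours holds for each environment separately, uses one example per step and has a sharp constant. Gafni et al. (2026) show that *detecting* recurring regimes from the observations can give large gains. Such learners are not label-linear.

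**Adaptive filtering and forecasting.** Our fine-tuning recursion is the LMS filter with a matrix gain. Its lag and noise decomposition is due to Widrow et al. (1976). For slow random-walk drift, a suitable constant gain is known to match the Kalman filter (Ljung and Gunnarsson, 1990). Sadiki and Slock (2006) compare standard and Bayesian filters under autoregressive drift. Muth (1960) showed that exponential smoothing is optimal for a noisy random walk, and Cox (1961) studied its efficiency for first-order autoregressions. We know of no earlier bound that is uniform over reversible, matrix-valued drift.

**Random matrices and reversible chains.** The expression in Theorem 7 is a log-determinant deterministic equivalent of a familiar type (Hachem et al., 2007; Couillet et al., 2011), and we claim no novelty for its form. We give a short non-asymptotic proof by Lindeberg's replacement method, whose use for such quantities goes back at least to Korada and Montanari (2011). Representation (1) is standard (Kipnis and Varadhan, 1986). The use of reversibility to rule out persistent motion is central to Markov type (Ball, 1992).

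## 7 Discussion and Conclusion

Under reversible drift, stored data and forecasts improve on tuned fine-tuning by at most a constant factor, within the classes studied here. This tells a designer of Predictive CL algorithms where to look for larger gains. In linear regression, candidates are directed change such as cycles and trends, nonlinear recognition of non-Gaussian structure, side information, and changing input distributions.

**Limitations.** Theorem 3 concerns linear models with independent Gaussian inputs. Like its competitors, the gain is tuned to the law of the environment, and we do not learn it online. The competitors are not told when the teacher jumps, so the protocol of fixed-length tasks with announced boundaries is not covered. Theorem 9 allows general models, but assumes fully observed past tasks and exact minimization. All results concern real-time error, and none concerns performance on past tasks.

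## Appendix A: Proofs

**Roadmap.** Sections A.1–A.3 prove the statements of Section 4. Sections A.4–A.6 deduce those of Section 3, and A.7 proves Theorem 9. We keep the normalization $\Sigma_x=I$, $\sigma=1$.

Let $\mathbf C_n$ be the $nd\times nd$ covariance of $(\theta^\star_1,\dots,\theta^\star_n)$. We use the multivariate Szegő–Kolmogorov formula (Wiener and Masani, 1957) in the form
$$\tfrac1n\log\det(I+\mathbf C_n/u)\longrightarrow W_1(u).\tag{4}$$

### A.1 Proof of Lemma 6

Fix $G\succ0$. Let $\gamma=\|G\|$, let $E_G$ be its ALE, and put $\varepsilon_n=\theta^\star_n-\theta_n$. The update is
$$\theta_{n+1}=\theta_n+G\varepsilon_n+G\zeta_n,\qquad \zeta_n=(x_nx_n^\top-I)\varepsilon_n+x_n\xi_n.$$
Given the teacher path, the $\zeta_n$ are martingale differences with conditional covariance $(1+\|\varepsilon_n\|^2)I+\varepsilon_n\varepsilon_n^\top$.

Define $\bar\theta_{n+1}=\bar\theta_n+G(\theta^\star_n-\bar\theta_n)$ with $\bar\theta_1=\theta_1$. Put $b_n=\mathbb E\|\bar\theta_n-\theta^\star_n\|^2$ and $K_m=\sum_{j<m}G^2(I-G)^{2j}$. Orthogonality of martingale differences gives
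$$\sum_{n\le T}\mathbb E\|\varepsilon_n\|^2=\sum_{n\le T}b_n+\sum_{n<T}\mathbb E\big[(1+\|\varepsilon_n\|^2)\operatorname{tr}K_{T-n}+\varepsilon_n^\top K_{T-n}\varepsilon_n\big].\tag{5}$$

If $\gamma\ge2$, then $\operatorname{tr}K_m\to\infty$ and $E_G=\infty$. Otherwise $K_m\uparrow G(2I-G)^{-1}$. Work in an eigenbasis of $G$, with eigenvalues $g_i$. Summing geometric series with (1) gives
$$b_n\to b=\sum_i\frac2{2-g_i}\int\frac{e^s-1}{e^s-1+g_i}\,\mu_{ii}(ds).\tag{6}$$
Since $0\le\frac1s-\frac1{e^s-1}\le\frac12$, we have $B(G)\le b\le\frac{2+\gamma}{2-\gamma}B(G)$.

Divide (5) by $T$ and let $T\to\infty$. In one direction,
$$E_G\ge B(G)+\tfrac12(1+E_G)\operatorname{tr}G\ge J(L),$$
so $E_{\rm ft}\ge J(L)$. In the other direction,
$$(2-2\gamma-\operatorname{tr}G)E_G\le(2+\gamma)B(G)+\operatorname{tr}G$$
whenever the coefficient on the left is positive. Hence $E_{\rm ft}<\infty$, and
$$(2-2\gamma)E_{\rm ft}\le(2+\gamma)B(G)+L\operatorname{tr}G.\tag{7}$$
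Inequality (7) is trivial when that coefficient is not positive. By continuity it holds for all $G\succeq0$.

At a minimizer for $J(L)$, each positive eigenvalue satisfies
$$\frac L2=\int\frac{s}{(s+g_i)^2}\,\mu_{ii}(ds)\le\frac\delta{4g_i}.$$
So $\gamma\le\delta/2$, and (7) gives $J(L)\ge\frac{4-2\delta}{4+\delta}E_{\rm ft}\ge(1-\delta)E_{\rm ft}$.

If $B(G)\le E_{\rm ft}$, then (7) and $\gamma\le\operatorname{tr}G$ give $E_{\rm ft}\le B(G)+2L\operatorname{tr}G$. This also holds if $B(G)>E_{\rm ft}$. Hence $J(4L)\ge E_{\rm ft}$.

Finally, $B(\sqrt\rho\,G)\le B(G)/\sqrt\rho$. Applying this to a minimizer for $J(\rho r)$ gives $J(r)\le J(\rho r)/\sqrt\rho$. ∎

### A.2 Proof of Theorem 7

We may take the teacher to be centered and Gaussian. For $k\le n$, write $\theta^\star_k=A_kz$ with $z$ standard Gaussian. Put $a_k=A_k^\top x_k$ and $R_k=A_k^\top A_k$, so that $\|R_k\|=\delta$.

The Bayes error at step $k$ is $\mathbb Ep_k$, where
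$$p_k=a_k^\top\Big(I+\sum_{j<k}a_ja_j^\top\Big)^{-1}a_k.$$
By stationarity, $\mathbb Ep_k$ decreases to $E_{\rm ret}$. The determinant lemma gives
$$F_n:=\mathbb E\log\det\Big(I+\sum_{k\le n}a_ka_k^\top\Big)=\sum_{k\le n}\mathbb E\log(1+p_k).$$

**Step 1: concentration.** Let $M=M_0+\sum_{j<k}a_ja_j^\top$ with deterministic $M_0\succeq I$. Put $q=a_k^\top M^{-1}a_k$ and $\bar q=\mathbb Eq$. We claim that
$$\log(1+\bar q/\tau)\le\mathbb E\log(1+q)\le\log(1+\bar q).\tag{8}$$
The right inequality is Jensen's.

For the left one, let $P=A_kM^{-1}A_k^\top\preceq\delta I$. Given $M$, the variable $q$ has mean $\operatorname{tr}P$ and variance $2\operatorname{tr}P^2\le2\delta\operatorname{tr}P$. Also,
$$\nabla_{x_j}\operatorname{tr}P=-2A_jM^{-1}R_kM^{-1}a_j.$$
Using $\sum_{j<k}a_ja_j^\top\preceq M$ and $M^{-2}\preceq M^{-1}$,
$$\sum_{j<k}\|\nabla_{x_j}\operatorname{tr}P\|^2\le4\delta\operatorname{tr}(M^{-2}R_kM^{-1}R_k)\le4\delta\operatorname{tr}P^2\le4\delta^2\operatorname{tr}P.$$
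The Gaussian Poincaré inequality, $\operatorname{Var}h\le\mathbb E\|\nabla h\|^2$, now gives $\operatorname{Var}q\le(\tau-1)\bar q$. By Cauchy–Schwarz, for $t\ge1$,
$$\mathbb E\frac q{t+q}\ge\frac{\bar q^2}{t\bar q+\mathbb Eq^2}\ge\frac{\bar q}{\tau t+\bar q}.$$
Integrating against $dt/t$ over $[1,\infty)$ proves (8).

**Step 2: replacement.** For $k=n,\dots,1$ in turn, replace $a_ka_k^\top$ by $R_k/u_k$, with $u_k$ deterministic. At step $k$ the remaining terms sum to
$$M_k=I+\sum_{j<k}a_ja_j^\top+\sum_{j>k}R_j/u_j.$$
Let $q_k$ and $P_k$ be the quantities of Step 1 for $M_k$. The expected log-determinant decreases by
$$\Delta_k=\mathbb E\log(1+q_k)-\mathbb E\log\det(I+P_k/u_k).$$

The mean $\bar q_k$ depends only on the $u_j$ with $j>k$, so we may choose $u_k=\tau+\bar q_k$. By (8),
$$\Delta_k\ge\log(1+\bar q_k/\tau)-\bar q_k/u_k=\psi(u_k/\tau).$$
Therefore $F_n\ge\sum_k\psi(u_k/\tau)+D$, where
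$$D=\log\det(I+U^{-1/2}\mathbf C_nU^{-1/2}),\qquad U=\operatorname{diag}(u_kI_d).$$

**Step 3: equalizing the weights.** Let $\bar u\ge\tau$ be the geometric mean of the $u_k$. Since $\psi$ is convex in $\log u$, we have $\sum_k\psi(u_k/\tau)\ge n\psi(\bar u/\tau)$. A log-determinant of the form $D$ is also convex in the logarithms of the weights, as its expansion in principal minors shows.

Extend $(u_k)$ periodically. Any $mn$ consecutive times lie within $m+1$ periods. By monotonicity and Fischer's determinant inequality, their log-determinant is at most $(m+1)D$. Average over the $n$ possible offsets. Stationarity and convexity give
$$\log\det(I+\mathbf C_{mn}/\bar u)\le(m+1)D.$$
Letting $m\to\infty$ in (4) yields $D\ge nW_1(\bar u)$.

Thus $F_n/n$ is at least the right side of (2) for every $n$. By (8), $\limsup F_n/n\le\log(1+E_{\rm ret})$. This proves (2).

**Step 4: the converse.** Fix $u\ge1$ and repeat Step 2 with all $u_k=(1-\delta)u$. Since $P_k\preceq\delta I$,
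$$\log\det(I+P_k/u_k)\ge\frac{\operatorname{tr}P_k}{u_k+\delta}\ge\frac{\operatorname{tr}P_k}u.$$
Hence $\Delta_k\le\log(1+\bar q_k)-\bar q_k/u\le\psi(u)$. By (8), $F_n\ge n\log(1+E_{\rm ret}/\tau)$. Now (4) gives (3). ∎

### A.3 Proof of Theorem 8

Replacing $\mu$ by $\mu/r$ reduces the first claim to $r=1$. Write $t=1/u$ and $J=J(1)$.

**Step 1: a nuclear norm.** Suppose first that $\mu$ has finite support. Choose a diagonal matrix $\Lambda\succ0$ and a matrix $N$ such that $N^\top h(\Lambda)N=\int2s\,h(s)\,\mu(ds)$ for all $h$. Then $S(\omega)=N^\top(\omega^2+\Lambda^2)^{-1}N$, so
$$\det(I+tS(\omega))=\frac{\det(\omega^2+\Lambda^2+tNN^\top)}{\det(\omega^2+\Lambda^2)}.$$
Since $\int_{\mathbb R}\log\frac{\omega^2+a^2}{\omega^2+b^2}\,d\omega=2\pi(a-b)$ for $a,b\ge0$,
$$W(u)=\big\|[\Lambda,\ \sqrt t\,N]\big\|_*-\operatorname{tr}\Lambda,\tag{9}$$
where $\|\cdot\|_*$ is the sum of the singular values.

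**Step 2: the best gain gives a contraction.** For $G\succeq0$, let $V$ be the unique solution of $\Lambda V+VG=N$. Then $B(G)=\frac12\langle N,V\rangle$ in the trace inner product, and $\nabla B(G)=-\frac12V^\top V$. At a minimizer for $J$, first-order optimality on the semidefinite cone gives
$$V^\top V\preceq I,\qquad \operatorname{tr}(GV^\top V)=\operatorname{tr}G.$$
Put $\ell=\operatorname{tr}(V^\top\Lambda V)\ge0$. Then $\langle N,V\rangle=\ell+\operatorname{tr}G$ and $J=\ell/2+\operatorname{tr}G$. Hence
$$\langle N,V\rangle=J+\ell/2.$$

**Step 3: the certificate.** For $a\in[0,1]$, let $b=\sqrt{2a-a^2}$, $Q=VV^\top$ and $Y=[I-aQ,\ bV]$. Then
$$YY^\top=I-a^2Q(I-Q)\preceq I.$$
Testing the nuclear norm in (9) against $Y$ gives
$$W(u)\ge\sqrt t\,b\,(J+\ell/2)-a\ell.$$
For $t\le4$, take $a=2t/(4+t)$. Then $\sqrt t\,b=2a=\varphi(t)$ and $\ell$ cancels. For $t\ge4$, take $a=b=1$, which makes the coefficient of $\ell$ nonnegative. In both cases $W(u)\ge\varphi(t)J$.

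**Step 4: general $\mu$.** Restrict $\mu$ to $[1/k,k]$ and round its rates to a geometric grid of ratio $1+1/k$. The new spectral density is at most $(1+1/k)S$ in the semidefinite order. The new function $B$ converges to the old one uniformly in $G$ as $k\to\infty$. The inequality therefore passes to the limit.

**Step 5: sampling.** For $|\omega|\le\pi$, write $S_1=S+A$ with $A(\omega)=\sum_{m\ne0}S(\omega+2\pi m)$. The function $2s/(s^2+\omega^2)$ decreases in $|\omega|$ and has integral $2\pi$. Bound its value at $\omega+2\pi m$ by its average over the adjacent interval of length $2\pi$ on the side of the origin. These intervals are disjoint, so $A\preceq C(0)\preceq\delta I$.

For $u\ge1$ it follows that
$$\begin{aligned}\log\det\Big(I+\frac{S_1}u\Big)&\ge\log\det\Big(I+\frac Au\Big)+\log\det\Big(I+\frac S{(1+\delta)u}\Big)\\&\ge\frac1{1+\delta}\Big[\frac{\operatorname{tr}A}u+\log\det\Big(I+\frac Su\Big)\Big].\end{aligned}$$
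Integrate over $[-\pi,\pi]$. The term $\operatorname{tr}A/u$ dominates the contribution of $|\omega|>\pi$ to $W(u)$, which proves the second claim. ∎

### A.4 Proof of Theorem 3(b)

**Lemma 10.** For $\alpha\in[0,1]$ and $t>0$,
$$H(t):=-\log t-1+(1-\alpha)t+\alpha\varphi(t)\ \ge\ \log\Big(1-\alpha+\frac e4\alpha\Big).$$

*Proof.* The function $H$ is continuously differentiable, with $H'\le0$ on $(0,1]$ and $H'\ge0$ on $[4,\infty)$. Its minimum is therefore attained at a critical point $t\in[1,4]$. At that point,
$$\alpha t=\frac{(t-1)(4+t)^2}{t(8+t)}.$$
Put $j=4(t-1)/(t+8)\in[0,1]$. Substitution gives
$$H(t)=j-\log t,\qquad t-1=\frac{9j}{4-j},\qquad 1-(1-\alpha)t=\frac{j(4-j)}{1+2j}.$$
With $c=4/e$, the claim becomes $j\,h(j)\ge0$, where
$$h(j)=c\int_0^1e^{jx}dx+(c-1)\frac{4-j}{1+2j}-\frac9{4-j}.$$
We have $h(1)=h'(1)=0$. On $[0,1]$,
$$h''\ge\tfrac13c+\tfrac43(c-1)-\tfrac23>0.$$
Hence $h\ge0$ there. ∎

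To prove (b), we may assume $\delta<1/6$. Put
$$\rho=\Big(\frac{1-\delta}{1+\delta}\Big)^2,\qquad E'=\rho E_{\rm ft},\qquad r=\tau+E',\qquad\alpha=E'/r.$$
Since $r\ge\rho L$ and $J$ is increasing, Lemma 6 gives
$$J(r)\ge\sqrt\rho\,(1-\delta)E_{\rm ft}=(1+\delta)E'.$$
Theorem 8 then gives $W_1(u)\ge\alpha\varphi(r/u)$ for $u\ge\tau$. Using $\tau/r=1-\alpha$ and Lemma 10,
$$\psi(u/\tau)+W_1(u)\ \ge\ \log\frac r\tau+H(r/u)\ \ge\ \log\Big(1+\frac e4\frac{E'}\tau\Big).$$
By (2), $E_{\rm ret}\ge\frac e4\frac\rho\tau E_{\rm ft}$. Finally, $\rho/\tau\ge(1-2\delta)^3\ge1-6\delta$. ∎

### A.5 Proof of Theorem 3(a)

Here $\delta$ is arbitrary, so we replace Theorem 7 by cruder bounds. Define
$$m_1(u)=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{tr}\big[S_1(I+S_1/u)^{-1}\big]d\omega.$$
Define $m(u)=-u^2W'(u)$, which is the same integral with $S$ over $\mathbb R$. The functions in (4) are concave and differentiable in $1/u$, so their derivatives converge:
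$$\tfrac1n\operatorname{tr}\big[\mathbf C_n(I+\mathbf C_n/u)^{-1}\big]\to m_1(u).$$

**Step 1: three lower bounds on $E_{\rm ret}$.** For the Gaussian teacher, the sum of the first $n$ Bayes errors is at least $\mathbb E\operatorname{tr}\mathbf P$. Here $\mathbf P$ is the posterior covariance of $(\theta^\star_1,\dots,\theta^\star_n)$ given all $n$ examples.

The information matrix $\operatorname{diag}(x_kx_k^\top)$ has mean $I$. Operator convexity of the inverse gives
$$\mathbb E\operatorname{tr}\mathbf P\ge\operatorname{tr}\big[\mathbf C_n(I+\mathbf C_n)^{-1}\big].$$
Also, $\mathbf C_n-\mathbf P$ has rank at most $n$. By interlacing, $\operatorname{tr}\mathbf P$ is at least the sum of all but the $n$ largest eigenvalues of $\mathbf C_n$. That sum is at least $\operatorname{tr}[\mathbf C_n(I+\mathbf C_n/u)^{-1}]-nu$. Hence
$$E_{\rm ret}\ge m_1(1),\qquad E_{\rm ret}\ge m_1(u)-u\quad(u>0).\tag{10}$$

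In the original environment, no learner beats one that knows $Z_{n-1}$. By self-adjointness of the semigroup,
$$E_{\rm ret}\ge v:=\mathbb E\big\|\theta^\star_1-\mathbb E[\theta^\star_1\mid Z_0]\big\|^2=\int(1-e^{-2s})\operatorname{tr}\mu(ds).\tag{11}$$

**Step 2: comparison with $W$.** We have $S_1\succeq S$ on $[-\pi,\pi]$, and
$$\frac1{2\pi}\int_{|\omega|>\pi}\frac{2s\,d\omega}{s^2+\omega^2}=\frac2\pi\arctan\frac s\pi\le1-e^{-2s}.$$
Thus $m(u)\le m_1(u)+v$.

For $a\ge1$ we have $a^2S(a\omega)\succeq S(\omega)$, which gives $W(u/a^2)\ge aW(u)$. So $\sqrt u\,W(u)$ is nonincreasing, and $m(u)\ge uW(u)/2$.

**Step 3: conclusion.** Take $u=L/64$ and $r=4L$ in Theorem 8. Since $J(4L)\ge E_{\rm ft}$ and $\varphi(256)=16$,
$$m_1(u)+v\ge m(u)\ge E_{\rm ft}/32.$$
If $u\le1$, then $m_1(u)\le m_1(1)$, so (10) and (11) give $2E_{\rm ret}\ge E_{\rm ft}/32$. If $u>1$, then $E_{\rm ft}=64u-1>63u$, and they give
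$$2E_{\rm ret}\ge\Big(\frac1{32}-\frac1{63}\Big)E_{\rm ft}.$$
In both cases $E_{\rm ft}\le131E_{\rm ret}$. ∎

### A.6 Sharpness, plain SGD and irreversible drift

When $S$ is a scalar multiple of $I$, subadditivity of $\log(1+x)$ gives $W_1\le W$.

**Proof of Theorem 3(c).** Take independent Ornstein–Uhlenbeck coordinates with
$$C(t)=\frac q{sd}\,e^{-s|t|/d}\,I,\qquad q\ge2,\ s>0.$$
Then $\delta=q/(sd)$, and
$$J(r)=\min_{\beta\ge0}\Big\{\frac q{s+\beta}+\frac{r\beta}2\Big\}\ge\sqrt{2qr}-\frac{rs}2.$$
Lemma 6 gives $E_{\rm ft}\ge J(L)\ge J(E_{\rm ft})$ and $E_{\rm ft}>0$. Hence $E_{\rm ft}\ge2q/(1+s/2)^2$.

Next, $S(\omega)\preceq2q(d\omega)^{-2}I$, so $W_1(u)\le\sqrt{2q/u}$. Taking $u=q/2$ in (3) gives
$$\limsup_{d\to\infty}E_{\rm ret}\le\tfrac q2\,e^{1+2/q}.$$
Let $q\to\infty$ and $s\to0$, with $d$ growing fast enough. Then $\delta\to0$ and $\liminf E_{\rm ft}/E_{\rm ret}\ge4/e$. Part (b) gives the matching upper bound. ∎

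**Proof of Corollary 4.** Let $O$ be an independent Haar-distributed orthogonal matrix. An equivariant learner has the same error on $O\theta^\star$ as on $\theta^\star$.

Now pass to $O(\theta^\star-\mathbb E\theta^\star)$. This process still has mean zero, and its joint covariance over time is smaller. The error of a label-linear learner therefore cannot increase. The new environment is reversible, with state $(O,Z)$ and spectral measure $(\operatorname{tr}\mu/d)I$.

For $G=\eta I$, equations (5) and (6) depend only on $\operatorname{tr}\mu$. So the ALE of plain SGD is unchanged. In the new environment, $J(r)$ has a scalar minimizer. The proof of Lemma 6 needs (7) only at minimizers, so it applies with $E_{\rm ft}$ defined by scalar gains. Sections A.4 and A.5 then apply unchanged. ∎

**Proof of Proposition 5.** Let each coordinate be the first component of an independent rotating Ornstein–Uhlenbeck process in the plane, with
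$$C(t)=d^{-1}e^{-s|t|}\cos(\pi t/2)\,I.$$
Its spectral density is $d^{-1}\sum_\pm s\,(s^2+(\omega\pm\pi/2)^2)^{-1}I$. Subadditivity gives $W_1(u)\le2\sqrt{ds/u}$. By (3) with $u=1$, we have $E_{\rm ret}\to0$ as $s\to0$.

Equation (5) does not use reversibility, so a finite ALE requires $\|I-G\|<1$. With $\bar\varepsilon_n=\theta^\star_n-\bar\theta_n$,
$$\theta^\star_{n+1}-\theta^\star_n=\bar\varepsilon_{n+1}-(I-G)\bar\varepsilon_n.$$
The left side has mean square $2$, so $2\le2(b_{n+1}+b_n)$. Hence $E_{\rm ft}\ge1/2$ for every $s$. ∎

### A.7 Proof of Theorem 9

Put $p=\mathbb E[g_n\mid Z_{n-1}]$, $v=\mathbb E\|g_n-p\|^2$ and $D=\operatorname{dist}(p,\mathcal M)$. By the Markov property, every learner, including every oracle, has error
$$v+\mathbb E\|\hat g_n-p\|^2\ge v+\mathbb ED^2.$$

The halving rule returns a point $a\in\mathcal M$ nearest to $\bar g=\sum_{j\ge1}2^{-j}g_{n-j}$. Let $\nu$ be the trace of the spectral measure of $f$, written in the variable $\lambda=e^{-s}\in[0,1]$. The calculation (6) with gain $1/2$, together with (11), gives
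$$\mathbb E\|\bar g-g_n\|^2=\frac43\int\frac{1-\lambda}{1-\lambda/2}\,d\nu\le\frac43\int(1-\lambda^2)\,d\nu=\frac43v.$$
The inequality holds because $(1+\lambda)(1-\lambda/2)\ge1$. Hence $\mathbb E\|\bar g-p\|^2\le v/3$.

For general $\mathcal M$, the triangle inequality gives $\|a-p\|\le2\|\bar g-p\|+D$. Therefore
$$\|a-p\|^2\le6\|\bar g-p\|^2+3D^2,$$
and the error is at most $3(v+\mathbb ED^2)$.

For closed convex $\mathcal M$, let $b$ be the projection of $p$ onto $\mathcal M$. Since $\langle a-\bar g,a-b\rangle\le0$,
$$\|a-p\|^2-D^2\le2\langle\bar g-p,a-b\rangle-\|a-b\|^2\le\|\bar g-p\|^2.$$
The error is then at most $\frac43v+\mathbb ED^2$.

For sharpness, let $\mathcal M$ be the constant functions. Let $g_n$ be the sum of two independent scalar Ornstein–Uhlenbeck processes, which together form the hidden state. The first has one-step innovation variance $1$ and one-step correlation tending to $1$. The second has variance $2$ and one-step correlation tending to $0$.

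The best oracle's error tends to $3$. The spectral density of $g_n$ stays bounded away from zero and tends to
$$2+\frac1{|1-e^{i\omega}|^2}=\frac{|2-e^{i\omega}|^2}{|1-e^{i\omega}|^2},$$
whose geometric mean is $4$. By Kolmogorov's formula, the best prediction error of a stationary Gaussian sequence from its own past is the geometric mean of its spectral density. By Fatou's lemma, its lower limit is at least $4$. ∎
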